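\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\tp}{{}^{t}\!}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf The Gindikin set and a Gaussian representation of Riesz distributions for data observed in pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Running title: \emph{The Gindikin set of a graph}

\medskip\hrule\medskip

\noindent{\small {\bf Abstract}: A Gaussian sample with missing data defines a distribution on symmetric matrices whose Laplace transform is a product of powers of principal minors. When the sets of available components are nested, this is a Riesz distribution, and Gindikin's theorem says which real exponents may replace the sample sizes. We solve the same problem when at most two components are available in each observation, the observed pairs forming an arbitrary graph. The distribution exists if and only if the exponents of the edges are positive and one explicit piecewise linear inequality holds for each connected subgraph. For a connected graph, we write the absolutely continuous part as a Gaussian expectation, and we determine all the absolutely continuous and all the singular cases. It follows that membership in the Gindikin set is coNP-complete, and that the Sabot--Tarr\`es--Zeng distribution on a connected graph with $r$ vertices has a convolution power of order $t>0$ exactly when $t\geq 1-1/r$.}

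\smallskip
\noindent{\small {\it Keywords:} Gaussian distribution, missing data, Riesz distribution, Gindikin set, Laplace transform, maximum principle.}

\smallskip
\noindent{\small AMS Classification: 60E10, 62H10, 44A10, 35B50.}

\medskip\hrule

\section{Introduction}

Throughout, $V$ is the space of real symmetric matrices indexed by $I=\{1,\dots,r\}$, with scalar product $\langle\theta,x\rangle=\mathrm{tr}(\theta x)$, and $\Omega$ is its positive definite cone. We write $\Delta$ for the determinant and $\theta_A$ for the principal submatrix indexed by $A\subset I$. To a family $s=(s_A)$ of real numbers, indexed by the nonempty subsets of $I$, we attach the function
$$F_s(\theta)=\prod_A\Delta(\theta_A)^{-s_A},\qquad\theta\in\Omega .$$
We say that $s$ is \emph{admissible}, or belongs to the \emph{Gindikin set}, if there is a positive measure $R_s$ on $V$ such that
\begin{equation}\label{def}
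\int_V e^{-\frac12\langle\theta,x\rangle}R_s(dx)=F_s(\theta),\qquad\theta\in\Omega .
\end{equation}
The associated Riesz distributions are then $F_s(\theta)^{-1}e^{-\frac12\langle\theta,x\rangle}R_s(dx)$.

The first examples come from missing data. Take independent $N_r(0,I_r)$ observations, and suppose that for $n_A$ of them the set of available components is $A$. Let $U$ be the matrix having these observations as columns, with zeros in place of the missing entries.

\begin{proposition}
The family $s_A=n_A/2$ is admissible, and the distribution of $U\,\tp U$ is $e^{-\frac12\mathrm{tr}(x)}R_s(dx)$.
\end{proposition}

\begin{proof}
A column $z$ observed on $A$ satisfies $\mathbb E\exp(-\frac12\tp z(\theta-I_r)z)=\Delta(\theta_A)^{-1/2}$, and the columns are independent.
\end{proof}

When the sets $A$ are nested, $F_s(\theta)$ is a generalized power of $\theta^{-1}$. Thus $U\,\tp U$ has one of the Riesz distributions of Hassairi and Lajmi \cite{HL}, which is the theorem of Hassairi \cite{H}. Gaussian samples give only a discrete part of that family, and the whole range of the parameter is given by Gindikin's theorem \cite{G,FK}. It is natural to ask what replaces Gindikin's theorem when the pattern is not nested.

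In the language of Graczyk and Ishi \cite{GI}, this is the existence problem for the Riesz measure of a virtual quadratic map. They solved it for homogeneous maps, using the results of Ishi \cite{I}, which rest on a transitive group action. For decomposable graphs, Letac and Massam \cite{LM}, Andersson and Klein \cite{AK}, and Graczyk, Ishi and Mamane \cite{GIM} studied subfamilies in which the density is again a product of powers of minors. Scott and Sokal \cite{SS} treated powers of one polynomial, such as the spanning tree polynomial of a graph, and used the stability of positivity under deletion and contraction of edges. Recently Wei \cite{W} proved positivity for all sufficiently large negative powers of any hyperbolic polynomial. To our knowledge, the full Gindikin set has not been determined even for the three pairs $\{1,2\},\{1,3\},\{2,3\}$.

We determine it for all \emph{pairwise} families, those with $s_A=0$ for $|A|\geq3$. Write $s_v$ for $s_{\{v\}}$, and let $G=(I,E)$ be the graph whose edges are the pairs $e=uv$ with $s_e\neq0$. Put
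\begin{equation}\label{wd}
\delta_e=\Big|s_e-\frac12\Big|,\qquad w_v=s_v+\sum_{e\ni v}\max\Big(s_e-\frac12,0\Big).
\end{equation}
For a connected subgraph $C$, with vertex set $I(C)$ and edge set $E(C)$, put
\begin{equation}\label{gam}
\gamma(C)=\sum_{v\in I(C)}w_v-\sum_{e\in E(C)}\delta_e+\frac{|E(C)|-|I(C)|+1}{2}.
\end{equation}
Here $C$ need not be induced, and it may be a single vertex. We will show that a pairwise family is admissible if and only if $s_e>0$ for all $e\in E$ and $\gamma(C)\geq0$ for all $C$ (Theorem \ref{main}). The graph is arbitrary and the $s_v$ may be negative. For connected $G$, Theorem \ref{struct} describes the measures and lists the singular ones. The criterion extends to the patterns which become pairwise after removing, one at a time, components that belong to a single observed set. Other patterns are not treated.

The proof uses a Gaussian representation which is valid for real exponents. Up to a positive factor, the inverse Laplace transform of $F_s$ is the expectation of a complex function of a Gaussian vector. This expectation extends continuously to a compact set whose boundary corresponds to the minors of $G$. In the interior, an elliptic equation prevents it from acquiring a first zero when the exponents move.

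\section{Riesz distributions associated with a graph}

Let $s$ be pairwise. The second derivative of $\log F_s$ in $\theta_e$ at $\theta=I_r$ is $2s_e$. Since Laplace transforms are log-convex, admissibility requires $s_e>0$ on $E$, and we assume this from now on.

Let $V_G$ be the space of matrices in $V$ whose off-diagonal entries vanish outside $E$. We write $x\in V_G$ as $(h,y)$, with $h=(x_{vv})_{v\in I}$ and $y=(x_e)_{e\in E}$. If $R_s$ exists, it is carried by $V_G$, because $F_s$ does not depend on the other entries. It is also carried by $\{h\geq0\}$, because $F_s$ grows at most polynomially in each $\theta_{vv}$.

A function on $(0,\infty)^I$ is completely monotone if it equals $\int e^{-\frac12\lambda\cdot h}T(dh)$ for a positive measure $T$ on $[0,\infty)^I$. We will often use the fact that, on an open convex set, products and finite pointwise limits of Laplace transforms of positive measures are again such transforms.

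Let $K_\delta$ be the Macdonald function. For $\delta\geq0$ and $z\in\mathbb C\setminus(-\infty,0]$, set
$$B_\delta(z)=\sqrt{2/\pi}\;e^zz^\delta K_\delta(z),$$
so that $B_{1/2}=1$. For $W\in(0,\infty)^E$, define
\begin{equation}\label{Phi}
\Phi_W(\lambda)=\prod_{v\in I}\lambda_v^{-w_v}\prod_{e=uv\in E}e^{-W_e\sqrt{\lambda_u\lambda_v}}\,B_{\delta_e}\big(W_e\sqrt{\lambda_u\lambda_v}\big).
\end{equation}
We also write $|y|=(|y_e|)_{e\in E}$ and
$$m(dy)=\prod_{e\in E}\frac{|y_e|^{\min(0,2s_e-1)}}{2^{s_e}\Gamma(s_e)}\,dy_e .$$

\begin{proposition}\label{red}
The family $s$ is admissible if and only if every $\Phi_W$ is completely monotone. In this case, if $T_W$ is the measure representing $\Phi_W$, then $R_s(dx)=T_{|y|}(dh)\,m(dy)$.
\end{proposition}

\begin{proof}
For $p>0$ and $|t|<a$, we have the classical variance-gamma integral
$$(a^2-t^2)^{-p}=\frac1{\sqrt\pi\,\Gamma(p)}\int_\R e^{-ty}\Big(\frac{|y|}{2a}\Big)^{p-\frac12}K_{|p-\frac12|}(a|y|)\,dy .$$
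Applying it to each edge, with $\lambda_v=\theta_{vv}$, we obtain
$$F_s(\theta)=\int_{\R^E}e^{-\sum_e\theta_ey_e}\,\Phi_{|y|}(\lambda)\,m(dy).$$
If the $T_W$ exist, they depend vaguely continuously on $W$, and this formula gives $R_s$.

Conversely, suppose that $R_s$ exists. Fix $\lambda$ and compare Laplace transforms in $(\theta_e)$ near $0$. For every Borel set $Y\subset\R^E$, we get
$$\int_{\{y\in Y\}}e^{-\frac12\lambda\cdot h}R_s(dx)=\int_Y\Phi_{|y|}(\lambda)\,m(dy).$$
The left side is completely monotone in $\lambda$. It remains to divide by $m(Y)$ and to let $Y$ be a ball shrinking to $W$.
\end{proof}

We now study $\Phi_W$ for arbitrary parameters $w\in\R^I$ and $\delta\in[0,\infty)^E$. For the sake of an induction, $G$ may have loops and multiple edges unless it is said to be simple. A loop at $v$ is counted twice in sums over $e\ni v$. We keep the definition (\ref{gam}) and set
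$$\alpha_v=1-2w_v,\qquad\beta_e=2\delta_e-1,\qquad q(C)=\sum_{v\in I(C)}\alpha_v+\sum_{e\in E(C)}\beta_e=1-2\gamma(C).$$

To $h\in\R^I$ and $W\in(0,\infty)^E$ we attach the symmetric matrix $H$ defined by
$$\tp zHz=\sum_vh_vz_v^2-2\sum_{e=uv}W_ez_uz_v .$$
Let $D$ be the convex set of the $(h,W)$ for which $H$ is positive definite, and let $D_W$ be its section at $W$. By Stieltjes' lemma, $H^{-1}$ has nonnegative entries on $D$. For $\mu\in\mathbb C^I$ with positive real parts, put
$$\Psi(\mu)=\prod_v\mu_v^{\alpha_v}\prod_{e=uv}B_{\delta_e}(W_e\mu_u\mu_v),$$
with principal powers. The \emph{Riesz kernel} of $G$ is the function on $D$ given by
\begin{equation}\label{Z}
Z(h,W)=(2\pi)^{-r}\int_{\R^I}e^{\frac12\tp\mu H\mu}\,\Psi(\mu)\,d\varphi,\qquad\mu=\psi+i\varphi,\quad\psi\in(0,\infty)^I .
\end{equation}
The function $\Psi$ and its derivatives in $W$ grow polynomially, while the exponential has Gaussian decay. Hence $Z$ is smooth, and it does not depend on $\psi$ by Cauchy's theorem. The symmetry $\varphi\mapsto-\varphi$ shows that $Z$ is real. Rescaling the $\mu_v$ gives
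\begin{equation}\label{scale}
Z(h,W)=\prod_vh_v^{w_v-1}\;Z(\one,\rho),\qquad\rho_e=\frac{W_e}{\sqrt{h_uh_v}},\quad\one=(1,\dots,1).
\end{equation}

To write $Z$ as a Gaussian expectation, put
$$b_\delta(\kappa,z)=\frac{B_\delta(\kappa z)}{B_\delta(\kappa)}\quad(0<\kappa<\infty),\qquad b_\delta(0,z)=1,\qquad b_\delta(\infty,z)=z^{\delta-\frac12}.$$
We recall the standard asymptotics of $K_\delta$ \cite[Chapter 10]{N}. At infinity, $B_\delta(z)\sim z^{\delta-1/2}$. At $0$, $B_\delta$ has a positive limit if $\delta>0$, and $B_0(z)\sim\sqrt{2/\pi}\log(1/|z|)$. These estimates are uniform in $\arg z\in(-\pi,\pi)$ and locally uniform in $\delta>0$. They show that $b_\delta$ is continuous on $[0,\infty]\times(\mathbb C\setminus(-\infty,0])$ and that $|B_\delta(z)|\leq cB_\delta(|z|)$. Since $e^tK_\delta(t)$ decreases on $(0,\infty)$, it follows that
\begin{equation}\label{bound}
|b_\delta(\kappa,z)|\leq c|z|^\delta\qquad\text{for }|z|\geq1,\ \kappa\in[0,\infty].
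\end{equation}
For $\delta>0$, the continuity is joint in $(\delta,\kappa,z)$ and $c$ is locally bounded in $\delta$.

Let $P$ be a correlation matrix with nonnegative entries, possibly singular, and let $\kappa\in[0,\infty]^E$ and $\eta\in[1,\infty)^I$. With $\xi\sim N_r(0,P)$ and $\zeta=P\eta+i\xi$, define
\begin{equation}\label{M}
M_\eta(P,\kappa)=\mathbb E\Big[e^{\frac12\tp\eta P\eta+i\eta\cdot\xi}\prod_v\zeta_v^{\alpha_v}\prod_{e=uv}b_{\delta_e}(\kappa_e,\zeta_u\zeta_v)\Big],\qquad M=M_\one .
\end{equation}
We have $\mathrm{Re}\,\zeta_v\geq1$. Writing $\xi=P^{1/2}\xi_0$ with $\xi_0$ standard and using (\ref{bound}), we see by dominated convergence that $M$ is continuous in $(P,\kappa)$. When all the $\delta_e$ are positive, it is jointly continuous in $(P,\kappa,\alpha,\beta)$.

For $(h,W)\in D$, set
$$\sigma_v=\sqrt{(H^{-1})_{vv}},\qquad P_{uv}=\frac{(H^{-1})_{uv}}{\sigma_u\sigma_v},\qquad\kappa_e=W_e\sigma_u\sigma_v .$$
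Taking $\mu_v=\sigma_v\zeta_v$ in (\ref{Z}), we get the Gaussian representation
\begin{equation}\label{gauss}
Z(h,W)=\frac{\prod_v\sigma_v^{\alpha_v}\prod_eB_{\delta_e}(\kappa_e)}{(2\pi)^{r/2}\sqrt{\Delta(H)}}\;M_\eta(P,\kappa).
\end{equation}
Let $\mathcal C_G$ be the set of the pairs $(P,\kappa)$ obtained in this way. On $\mathcal C_G$, the number $M_\eta$ is real, does not depend on $\eta$, and has the sign of $Z$. The closure $\overline{\mathcal C}_G$ in $[0,1]^{I\times I}\times[0,\infty]^E$ is compact. When $G$ has no edge, $\mathcal C_G$ is a single point, and Hankel's formula for $1/\Gamma$ gives
\begin{equation}\label{empty}
Z=\prod_v\frac{(h_v/2)^{w_v-1}}{2\Gamma(w_v)},\qquad M=\prod_v\frac{\sqrt\pi\,2^{\frac12-w_v}}{\Gamma(w_v)} .
\end{equation}

Given disjoint subsets $E_0$ and $E_\infty$ of $E$, let $G'$ be the \emph{minor} obtained by deleting $E_0$ and contracting $E_\infty$. Its vertices are the connected components $J$ of $(I,E_\infty)$, and its edge set is $E\setminus(E_0\cup E_\infty)$. We keep the same $\delta_e$ on these edges and put $w'_J=\gamma(J)$, that is, $\alpha'_J=q(J)$. Each connected subgraph of $G'$ then lifts to a connected subgraph of $G$ with the same value of $\gamma$. We denote by $M'$ the function (\ref{M}) of $G'$.

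\begin{proposition}\label{minor}
Let $(P,\kappa)\in\overline{\mathcal C}_G$, $E_0=\{e:\kappa_e=0\}$ and $E_\infty=\{e:\kappa_e=\infty\}$. Then $M(P,\kappa)=M'(P',\kappa')$ for some $(P',\kappa')\in\mathcal C_{G'}$. If $E_0$ and $E_\infty$ are empty, then $(P,\kappa)\in\mathcal C_G$.
\end{proposition}

\begin{proof}
Take $(P^n,\kappa^n)\in\mathcal C_G$ converging to $(P,\kappa)$. After a diagonal rescaling, it comes from a point of $D$ with $H^n=(P^n)^{-1}$ and $W^n=\kappa^n$. The vectors $p^n=P^n\one$ converge to $p=P\one\in[1,r]^I$, and $H^np^n=\one$. Because of this last identity, the form $\tp zH^nz$ is given in the variables $y_v=z_v/p^n_v$ by
\begin{equation}\label{ground}
\sum_{e=uv}\kappa^n_ep^n_up^n_v(y_u-y_v)^2+\sum_vp^n_vy_v^2 .
\end{equation}
Let $\mathcal L$ be the space of the vectors which are constant on each component $J$. The sum of the terms with $e\in E_\infty$ has kernel $\mathcal L$, and its eigenvalues on $\mathcal L^\perp$ tend to infinity. The sum of the other terms converges to a positive definite form $Q$.

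Let $\xi\sim N_r(0,P)$. Inverting the matrix of (\ref{ground}) by blocks along $\mathcal L\oplus\mathcal L^\perp$ and passing to the limit, we find that $(\xi_v/p_v)$ lies in $\mathcal L$, where it has a density proportional to $e^{-Q/2}$. The variance of $\xi_v/p_v$ is $p_v^{-2}$. Therefore $p\in\mathcal L$, and so $\xi\in\mathcal L$.

Let $\xi'_J$ be the common value of $\xi$ on $J$. The vector $\xi'$ is a nondegenerate Gaussian vector with unit variances; let $P'$ be its covariance matrix. The cross terms of $Q$ show that, for $J_1\neq J_2$, the entry $(J_1,J_2)$ of $(P')^{-1}$ is $-\sum\kappa_e$, summed over the edges joining $J_1$ to $J_2$. Thus $(P',\kappa')\in\mathcal C_{G'}$, where $\kappa'$ is the restriction of $\kappa$ to the edges of $G'$. This proves in particular the last assertion.

Finally, let $\eta'_J$ be the number of vertices of $J$, and let $\zeta'=P'\eta'+i\xi'$. In (\ref{M}) with $\eta=\one$, we have $\zeta_v=\zeta'_J$ for $v$ in $J$, $\tp\one P\one=\tp\eta'P'\eta'$ and $\one\cdot\xi=\eta'\cdot\xi'$. An edge of $E_0$ contributes the factor $1$, and an edge $e\in E_\infty$ of $J$ contributes $(\zeta'_J)^{\beta_e}$. Hence $M(P,\kappa)=M'_{\eta'}(P',\kappa')=M'(P',\kappa')$.
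\end{proof}

Each edge gives a wave equation for $Z$. The next proof shows that, once the homogeneity (\ref{scale}) is used, a combination of these equations is elliptic.

\begin{proposition}\label{hopf}
If $Z\geq0$ on $D$, then either $Z>0$ on $D$ or $Z\equiv0$.
\end{proposition}

\begin{proof}
By (\ref{empty}), we may assume $E\neq\emptyset$. The integrand of (\ref{Z}) depends on $W_e$ only through $k(W_e\mu_u\mu_v)$, where $k(z)=z^{\delta_e}K_{\delta_e}(z)$. Bessel's equation reads $k''-\beta_ek'/z=k$. Therefore
\begin{equation}\label{wave}
\frac{\partial^2Z}{\partial W_e^2}-\frac{\beta_e}{W_e}\frac{\partial Z}{\partial W_e}=4\,\frac{\partial^2Z}{\partial h_u\partial h_v},\qquad e=uv .
\end{equation}
Consider $f(\rho)=Z(\one,\rho)$ on the convex open set $\{\rho:(\one,\rho)\in D\}$. Put $d_e=\rho_e\,\partial/\partial\rho_e$ and $d_v=\sum_{e\ni v}d_e$. By (\ref{scale}), the operators $W_e\,\partial/\partial W_e$ and $2h_v\,\partial/\partial h_v$ act on $f$ as $d_e$ and $2(w_v-1)-d_v$. After multiplication by $W_e^2$, equation (\ref{wave}) takes the form
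\begin{equation}\label{eqe}
d_e^2f-\rho_e^2\,d_ud_vf+\ell_ef=0,
\end{equation}
where $\ell_e$ is a linear operator of order at most one with smooth coefficients.

At the point $(\one,\rho)$, the vector $p=H^{-1}\one$ has positive entries. Put $c_e=\rho_ep_up_v$ and $c_v=\sum_{e\ni v}c_e$. The identity $Hp=\one$ gives $c_v=p_v^2-p_v<p_v^2$. We divide (\ref{eqe}) by $c_e$ and sum over $e$. In the coordinates $\log\rho_e$, the resulting operator has principal symbol
$$S(\tau)=\sum_e\frac{\tau_e^2}{c_e}-\sum_{e=uv}c_e\frac{\tau_u}{p_u^2}\frac{\tau_v}{p_v^2},\qquad\tau\in\R^E,\quad\tau_v=\sum_{e\ni v}\tau_e .$$
By the inequality $2ab\leq a^2+b^2$ and then the Cauchy--Schwarz inequality,
$$\sum_{e=uv}c_e\frac{\tau_u}{p_u^2}\frac{\tau_v}{p_v^2}\leq\frac12\sum_v\frac{c_v\tau_v^2}{p_v^4}\leq\frac12\sum_v\frac{c_v^2}{p_v^4}\sum_{e\ni v}\frac{\tau_e^2}{c_e}\leq\Big(\max_v\frac{c_v}{p_v^2}\Big)^2\sum_e\frac{\tau_e^2}{c_e}.$$
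Thus $S$ is positive definite, and $f$ solves a linear elliptic equation with smooth coefficients. Since $f\geq0$, it remains a supersolution when the coefficient $a_0$ of order zero is replaced by $\min(a_0,0)$. By Hopf's strong maximum principle \cite[Theorem 3.5]{GT}, the set of zeros of $f$ is open. It is also closed, and the domain is connected.
\end{proof}

To relate $Z$ to $\Phi_W$, we use the following integral. For a simple graph, $a\in(0,\infty)^I$ and $\tau\in[0,\infty)^I$,
\begin{equation}\label{stz}
\int_{D_W}\exp\Big(-\frac12\tp aHa-\frac12\tp\tau H^{-1}\tau\Big)\frac{dh}{\sqrt{\Delta(H)}}=(2\pi)^{r/2}\,\frac{e^{-a\cdot\tau}}{\prod_va_v}.
\end{equation}
For $\tau=0$ it is the integral of Sabot, Tarr\`es and Zeng \cite{STZ}. The general form is Theorem 2.2 of Letac and Weso{\l}owski \cite{LW}.

\begin{proposition}\label{lap}
Let $G$ be simple and connected. Fix $W$ and a vertex $o$.

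(i) If $\gamma(G)>0$, then for all $\lambda\in(0,\infty)^I$ we have, with absolute convergence,
$$\int_{D_W}e^{-\frac12\lambda\cdot h}Z(h,W)\,dh=\Phi_W(\lambda).$$

(ii) Fix $(h_v)_{v\neq o}$ such that $H_{I\setminus\{o\}}$ is positive definite, and write $h_o=h_o^*+t$, where $\Delta(H)=0$ at $h_o^*$. Whatever the value of $\gamma(G)$, there is $c>0$ such that
$$\lim_{t\downarrow0}t^{1-\gamma(G)}Z(h,W)=\frac{c}{\Gamma(\gamma(G))}.$$
\end{proposition}

\begin{proof}
(i) Suppose first that all the $w_v$ are large. For every $\varepsilon>0$, we then have $|\Psi(\mu)|\leq c_\varepsilon\prod_v|\mu_v|^{-2}$ when all $\mathrm{Re}\,\mu_v\geq\varepsilon$. By Laplace inversion, $\Psi(\mu)=\int_{[0,\infty)^I}e^{-\tau\cdot\mu}g(\tau)d\tau$, where $g(\tau)=O(e^{\varepsilon\sum_v\tau_v})$ for every $\varepsilon>0$. Computing the Gaussian integral in (\ref{Z}), we get
$$Z(h,W)=\frac1{(2\pi)^{r/2}\sqrt{\Delta(H)}}\int e^{-\frac12\tp\tau H^{-1}\tau}g(\tau)\,d\tau .$$
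By (\ref{stz}) and Fubini's theorem, $\int_{D_W}e^{-\frac12\tp aHa}Z\,dh=\Psi(a)/\prod_va_v$. With $a_v=\sqrt{\lambda_v}$, this is the required identity.

We pass to the general case by analytic continuation. Let $\nu$ be the probability on $D_W$ proportional to $e^{-\frac12\lambda\cdot h}\Delta(H)^{-1/2}dh$, and let $Y=1+\sum_vh_v$. By (\ref{stz}), $Y$ has moments of all orders under $\nu$, and $\int e^{-t^2\sigma_o^2/2}d\nu=e^{-t\sqrt{\lambda_o}}$ for $t\geq0$. So $\sigma_o^2$ has a positive stable distribution of index $1/2$, and $\sigma_o^q$ is integrable for every real $q<1$. By H\"older's inequality, $Y^k\sigma_o^q$ is integrable for all $k$ and all $q<1$.

For an edge $e=uv$, the equation $(HH^{-1})_{vu}=0$ gives
$$W_e\sigma_u^2\leq h_v(H^{-1})_{vu}\leq h_v\sigma_u\sigma_v .$$
As $G$ is connected, all the ratios $\sigma_u/\sigma_v$ are $O(Y^r)$. Moreover $\sigma_v^2\geq1/h_v$, so that $1/\kappa_e=O(Y)$. We also have $B_\delta(\kappa)\leq c\,\kappa^{\delta-1/2}(1+1/\kappa)^{\delta+1}$, and $M$ is bounded on $\mathcal C_G$. Thus (\ref{gauss}) yields
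$$|Z(h,W)|\sqrt{\Delta(H)}\leq c\,Y^k\sigma_o^{q(G)}$$
for some $c$ and $k$, and $q(G)<1$ by hypothesis. Now replace every $\alpha_v$ by $\alpha_v-z$, with $z$ complex. The same estimate holds with exponent $q(G)-r\,\mathrm{Re}\,z$, locally uniformly in $z$. Both sides of the identity are therefore holomorphic in a half-plane $\mathrm{Re}\,z>-\varepsilon$. They agree for large real $z$, hence at $z=0$.

(ii) The determinant $\Delta(H)$ is a positive multiple of $t$, and $H^{-1}=t^{-1}p\,\tp p+O(1)$, where $p$ spans the kernel of $H$ at $t=0$ and $p_o=1$. Since $G$ is connected, the Perron--Frobenius theorem shows that all the $p_v$ are positive. Hence $\sigma_v\sim p_vt^{-1/2}$, all the entries of $P$ tend to $1$, and all the $\kappa_e$ tend to infinity. The factor in front of $M$ in (\ref{gauss}) is equivalent to a positive multiple of $t^{-(1+q(G))/2}=t^{\gamma(G)-1}$. By Proposition \ref{minor}, $M$ tends to its value (\ref{empty}) for a single vertex with parameter $\gamma(G)$.
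\end{proof}

\section{Main results}

We can now determine the Gindikin set of a graph.

\begin{theorem}\label{main}
Let $s$ be a pairwise family of real numbers, with graph $G=(I,E)$, and let $\gamma$ be defined by (\ref{wd}) and (\ref{gam}). There is a positive measure $R_s$ satisfying (\ref{def}) if and only if $s_e>0$ for all $e\in E$ and
$$\gamma(C)\geq0\quad\text{for every connected subgraph }C\text{ of }G .$$
\end{theorem}

\begin{proof}
By Proposition \ref{red}, it is enough to prove the following for a simple graph and any parameters $(w,\delta)$: all the $\Phi_W$ are completely monotone if and only if all the $\gamma(C)$ are nonnegative.

\emph{Step 1.} We allow loops and multiple edges, and we prove by induction on $|E|$ that
\begin{equation}\label{claim}
\text{if all }\delta_e>0\text{ and all }q(C)<1,\text{ then }M>0\text{ on }\overline{\mathcal C}_G .
\end{equation}
For $E=\emptyset$, this follows from (\ref{empty}). Let $E\neq\emptyset$. For $0\leq t\leq1$, denote by $M^t$ and $Z^t$ the functions with parameters $(t\alpha,t\beta)$. These parameters satisfy the hypotheses of (\ref{claim}), since $t\beta_e>-1$ and $tq(C)<1$. So do the parameters that they induce on any minor. By Proposition \ref{minor} and the induction hypothesis,
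\begin{equation}\label{bdry}
M^t>0\quad\text{on }\overline{\mathcal C}_G\setminus\mathcal C_G .
\end{equation}
This set is not empty, as we see by taking $h=\one$ and letting $W\to0$.

The minimum of $M^t$ on the compact set $\overline{\mathcal C}_G$ is continuous in $t$. At $t=0$ the two products in (\ref{M}) are equal to $1$, so $M^0\equiv1$. If (\ref{claim}) were false, the minimum would be zero for some $t$. By (\ref{bdry}) it would be attained in $\mathcal C_G$, so $Z^t$ would be nonnegative on $D$ and would have a zero. Proposition \ref{hopf} would then give $Z^t\equiv0$, and hence $M^t\equiv0$ on $\overline{\mathcal C}_G$. This contradicts (\ref{bdry}).

\emph{Step 2: sufficiency.} Let $G$ be simple. Since $\Phi_W$ is a product over the components of $G$, we may assume that $G$ is connected. If all the $\delta_e$ and all the $\gamma(C)$ are positive, then $Z>0$ by Step 1, and $\Phi_W$ is completely monotone by Proposition \ref{lap}(i). If they are only nonnegative, we apply this to the parameters $\delta_e+\varepsilon$ and $w_v+(|E|+1)\varepsilon$, and let $\varepsilon\downarrow0$.

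\emph{Step 3: necessity.} Suppose that all the $\Phi_W$ are completely monotone, and let $C$ be a connected subgraph. For each edge $e$ outside $C$, divide $\Phi_W$ by $B_{\delta_e}(W_e)$ and let $W_e\to0$. Then set $\lambda_v=1$ for $v$ outside $C$. This shows that the function (\ref{Phi}) of the graph $C$, with the same $w_v$ and $\delta_e$, is completely monotone.

It thus suffices to prove that $\gamma(G)\geq0$ when $G$ is connected and one function $\Phi_W$ is completely monotone. Suppose that $\gamma(G)<0$, and fix a vertex $o$. Increasing $w_o$ multiplies $\Phi_W$ by a completely monotone function, so we may assume $-1<\gamma(G)<0$. Let $Z^+$ be the kernel obtained by replacing $w_o$ with $w_o+1$. By Proposition \ref{lap}(i), the Laplace transform of $Z^+\one_{D_W}$ is $\Phi_W/\lambda_o$. Hence, in the sense of distributions on $\R^I$,
\begin{equation}\label{der}
T_W=2\frac{\partial}{\partial h_o}\big(Z^+\one_{D_W}\big).
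\end{equation}
As $T_W\geq0$, the smooth function $Z^+$ is nondecreasing in $h_o$ on $D_W$. But $0<\gamma(G)+1<1$, so Proposition \ref{lap}(ii) shows that $Z^+\to+\infty$ when $h_o\downarrow h_o^*$. This is a contradiction.
\end{proof}

As an example, take a triangle with $s_v=0$ and with real sample sizes $2s_e$ equal to $0<n_1\leq n_2\leq n_3$. The inequality for the edge of size $n_1$ implies all the others, and the distribution exists if and only if
$$n_1+\max(n_2,1)+n_3\geq3 .$$
For $(n_1,n_2,n_3)=(\frac12,\frac12,\frac32)$, the measure is not a convolution of measures $R_{s'}$ attached to single edges and vertices. Indeed, grouping the factors edge by edge shows that such a convolution satisfies $\sum_vw_v\geq\sum_e\delta_e$, whereas these sums are here $\frac12$ and $\frac34$.

We next describe the measures. They are products over the components of $G$, so we assume that $G$ is connected. Let $\Omega_G$ be the open cone of the $x\in V_G$ which become positive definite when each off-diagonal entry $x_e$ is replaced by $-|x_e|$. A \emph{block} of $G$ is either a bridge with its two ends, or a maximal $2$-connected subgraph.

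\begin{theorem}\label{struct}
Let $s$ be pairwise and admissible, with $G$ connected and $r\geq2$.

(i) The measure $R_s$ is carried by $\overline\Omega_G$. Its restriction to $\Omega_G$ is $Z(h,|y|)\,dh\,m(dy)$, where $Z$ is given by (\ref{gauss}). Either $Z>0$ on $D$ or $Z\equiv0$.

(ii) The measure $R_s$ is absolutely continuous on $V_G$ if and only if $\gamma(G)>0$.

(iii) The measure $R_s$ is singular on $V_G$ if and only if $s_e=1$ for every edge lying on a cycle, and one can choose a vertex $o_L$ in each block $L$ such that
\begin{equation}\label{roots}
w_v=\sum_{L\ni v,\ o_L\neq v}\delta_L\qquad\text{for all }v\in I .
\end{equation}
Here $\delta_L$ is the common value of $\delta_e$ on the edges of $L$.
\end{theorem}

\begin{proof}
(i) Formula (\ref{der}) holds because $\gamma(G)+1>0$, and (\ref{Z}) gives $2\,\partial Z^+/\partial h_o=Z$. Thus $T_W$ is carried by $\overline D_W$ and equals $Z\,dh$ on $D_W$. In particular $Z\geq0$. We conclude by Propositions \ref{red} and \ref{hopf}.

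(ii) If $\gamma(G)>0$, then $T_W=Z\one_{D_W}dh$ by Proposition \ref{lap}(i). Conversely, if $R_s$ is absolutely continuous, this equality holds for almost every $W$. For such a $W$, we have $Z^+=\frac12\int_{h_o^*}^{h_o}Z$ on almost every line in the direction $h_o$ which meets $D_W$. So $Z^+$ tends to $0$ when $h_o\downarrow h_o^*$. By Proposition \ref{lap}(ii), this excludes $\gamma(G)=0$.

(iii) By (i), $R_s$ is singular if and only if $Z\equiv0$. Note also that, since $s_e>0$, the equality $s_e=1$ is equivalent to $\delta_e=\frac12$.

Suppose that the stated conditions hold. Then $\Phi_W=\prod_L\Phi^L_W$, where $\Phi^L_W$ is the function (\ref{Phi}) of the block $L$, with parameter $0$ at $o_L$ and $\delta_L$ at the other vertices. If $L$ is a bridge $e$ with ends $o=o_L$ and $v$, then $\Phi^L_W$ is a positive multiple of
$$\int_0^\infty t^{\delta_e-1}e^{-\frac12W_e(t\lambda_v+\lambda_o/t)}\,dt,$$
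so its measure is carried by a hyperbola. If $L$ is $2$-connected, then $\Psi(\mu)=\mu_{o_L}$ and $q$ takes only the values $0$ and $1$. Thus $\Phi^L_W$ is completely monotone. Its kernel vanishes, since we may take $\psi=0$ in (\ref{Z}) and the integrand is then odd. As in (i), its measure is carried by the boundary $\Delta(H)=0$. So $T_W$ is carried by a sum of algebraic sets of dimensions $|I(L)|-1$. These dimensions add up to $r-1$. Hence $T_W$ is singular and $Z\equiv0$.

Conversely, suppose that $Z\equiv0$, so that $M\equiv0$ on $\overline{\mathcal C}_G$. Let $G_1$ be a spanning subgraph. Letting $W_e\to0$ on the other edges, we see that the kernel of $G_1$ vanishes identically. This kernel is a product, in separate variables, over the components of $G_1$. So one factor vanishes identically. By Proposition \ref{lap}(ii) and the inequalities $\gamma\geq0$, we obtain that
\begin{equation}\label{star}
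\text{every spanning subgraph has a component }C\text{ with }\gamma(C)=0 .
\end{equation}
Fix a block $L$ and contract all the edges outside $L$. The resulting minor is $L$, with vertex parameters that we denote by $w^L_v$ and $\alpha^L_v$. It inherits (\ref{star}) and the inequalities $\gamma\geq0$. Applying (\ref{star}) to the whole minor and to its edgeless subgraph, we get $\gamma(L)=0$ in this minor, and $w^L_{o_L}=0$ for some vertex $o_L$.

If $L$ is a bridge, the parameter of its other end is therefore $\delta_L$. If $L$ is $2$-connected, removing an edge $e$ leaves a connected spanning subgraph. So $\gamma(L-e)=0=\gamma(L)$, which means that $\delta_e=\frac12$. Then $\sum_v\alpha^L_v=1$. Removing a vertex also leaves a connected graph, so $\alpha^L_v=1-q(L-v)\geq0$. Since $\alpha^L_{o_L}=1$, the other $\alpha^L_v$ vanish. In both cases, $w^L_v=\delta_L$ for $v\neq o_L$.

It remains to see that $w_v=\sum_{L\ni v}w^L_v$. Let $L_1,\dots,L_k$ be the blocks containing $v$. The graph $G$ is the union of connected subgraphs $G_j\supset L_j$ which meet pairwise only at $v$. Put $g_j=\gamma(G_j)-w_v$. Then $0=\gamma(G)=w_v+\sum_jg_j$, and
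$$w^{L_j}_v=w_v+\sum_{l\neq j}g_l=-g_j .$$
Summing over $j$ gives (\ref{roots}).
\end{proof}

The singular measures are thus convolutions of two kinds of factors. A bridge gives a classical Riesz measure on matrices of rank one. For a $2$-connected block, $T_W$ is the Sabot--Tarr\`es--Zeng measure with its gamma component at the root removed, which is related in \cite{STZ} to the vertex-reinforced jump process.

The Sabot--Tarr\`es--Zeng distribution itself is the probability $\nu$ in the proof of Proposition \ref{lap}. It corresponds to $w_v=\delta_e=\frac12$, and we can now give it shape parameters.

\begin{proposition}
Let $G$ be simple and connected, and fix $W\in(0,\infty)^E$. The function
$$\prod_v\lambda_v^{-w_v}\exp\Big(-\sum_{e=uv}W_e\sqrt{\lambda_u\lambda_v}\Big)$$
is completely monotone if and only if $\sum_{v\in S}w_v\geq(|S|-1)/2$ for every nonempty set $S$ of vertices which induces a connected subgraph. In particular, for $t>0$, the convolution power $\nu^{*t}$ exists if and only if $t\geq1-1/r$.
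\end{proposition}

\begin{proof}
Here $\delta_e=\frac12$, and $\gamma(C)=\sum_{v\in I(C)}w_v-(|I(C)|-1)/2$. Sufficiency is Step 2 of the proof of Theorem \ref{main}. For necessity, we multiply by $\prod_{v\notin S}\lambda_v^{w_v}$ and let $\lambda_v\to0$ for $v\notin S$. The limit is completely monotone in $(\lambda_v)_{v\in S}$, and the second part of Step 3 applies. The power $\nu^{*t}$ corresponds to $w_v=t/2$ and to the weights $tW$.
\end{proof}

The number of inequalities in Theorem \ref{main} may be exponential. This reflects a real difference from the nested case.

\begin{proposition}
Deciding whether a pairwise family of rational numbers is admissible is coNP-complete, even when $s_e=1$ for all $e\in E$.
\end{proposition}

\begin{proof}
A negative $s_e$, or a subgraph with $\gamma(C)<0$, certifies that $s$ is not admissible. When all the $s_e$ equal $1$, the $\alpha_v$ may be chosen freely, and $s$ fails to be admissible exactly when $\sum_{v\in S}\alpha_v>1$ for some connected set $S$.

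Consider the NP-complete problem of covering $n$ points by at most $k$ members of a given family of sets \cite{Ka}. Take one vertex for each point, one for each set, and a vertex $o$. Join each set to its points and to $o$. Put $\alpha=1/n$ at $o$ and at the points, and $\alpha=-1/(n(k+1))$ at the sets. A connected set $S$ has sum greater than $1$ if and only if it contains $o$, all the points, and at most $k$ sets. Such an $S$ exists if and only if a cover exists.
\end{proof}

Finally, we allow larger observed sets. The following reduction is the usual Bartlett step, which also underlies the results of \cite{G,I}.

\begin{proposition}\label{peel}
Let $s$ be any family, and suppose that $k\in I$ belongs to exactly one set $A$ with $s_A\neq0$. Put $A'=A\setminus\{k\}$. Let $s'$ be the restriction of $s$ to the subsets of $I\setminus\{k\}$, with $s_{A'}$ replaced by $s_{A'}+s_A-\frac12$ if $A'\neq\emptyset$. Then $s$ is admissible if and only if $s_A>0$ and $s'$ is admissible.
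\end{proposition}

\begin{proof}
Log-convexity in $\theta_{kk}$ requires $s_A>0$. Assume this, and use a prime for the removal of the index $k$. Integrating first in $z'$, we get, with $c>0$,
$$F_s(\theta)=c\,F_{s'}(\theta')\int_{\{z\in\R^A:\,z_k>0\}}e^{-\frac12\tp z\theta_Az}\,z_k^{2s_A-1}\,dz .$$
So $s$ is admissible if $s'$ is.

Conversely, suppose that $R_s$ exists and fix $\theta'$. The formula shows that the image of $e^{-\frac12\langle\theta',x'\rangle}R_s(dx)$ by the $k$-th column is the image by $z\mapsto z_kz$ of
$$c\,F_{s'}(\theta')\,e^{-\frac12\tp z'\theta_{A'}z'}\,z_k^{2s_A-1}\,dz .$$
We average over neighbourhoods shrinking to the point $z_k=1$, $z'=0$. As in Proposition \ref{red}, this exhibits $F_{s'}$ as a pointwise limit of Laplace transforms of positive measures.
\end{proof}

For nested sets, the repeated use of Proposition \ref{peel} is Gindikin's recursion. Together with Theorem \ref{main}, it gives the Gindikin set of every pattern which these removals reduce to a pairwise one. This includes all the patterns in which each observed set shares at most two components with the union of the others.

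\end{document}
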